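\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\def\eps{\varepsilon}
\def\Ind#1{{\mathbf 1}_{#1}}
\def\cF{{\mathscr F}}
\def\cG{{\mathscr G}}
\def\cY{{\mathcal Y}}
\def\cD{{\mathcal D}}
\def\cX{{\mathcal X}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Reading Central Bank Reserves from a Pegged Exchange Rate\\ under Transient Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1cm}

\begin{abstract}
A central bank defends a lower currency peg by buying as little foreign currency as possible. For permanent price impact, Neuman and Schied showed that its inventory is a multiple of the local time of the observed exchange rate at the peg. We ask whether the observed rate still reveals the inventory when the bank's impact follows a known power law $t^{-\alpha}$, $0<\alpha<1$. In a Bachelier model with square-integrable drift, the threshold is $\alpha=1/2$. For $\alpha<1/2$, the inventory is a constant multiple of the limit of $\eps^{2\alpha-1}$ times the time spent within $\eps$ of the peg. For $\alpha=1/2$, the normalization is $\sqrt{\log(1/\eps)}$, and we compute the constant. For $\alpha>1/2$, once the bank has intervened, every functional of the observed path almost surely differs from the inventory.
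\end{abstract}

\noindent{\it Mathematics Subject Classification 2020:} 60J55, 60H20, 91G80, 26A33
\medskip

\noindent{\it Key words:} currency peg, transient price impact, Skorokhod problem, singular kernel, local time, feedback form

\section{Introduction}

Through much of the spring and summer of 2012, the EUR/CHF exchange rate hardly moved. It stayed just above the floor of 1.20 that the Swiss National Bank had announced in the previous September. Meanwhile the bank was buying euros on a very large scale. A trader who wondered how long the floor would last needed to know the size of these purchases. Figures for the reserves appeared once a month, whereas the exchange rate could be watched continuously.

Neuman and Schied \cite{NS} showed that, in principle, watching the exchange rate is enough. In their model the bank's purchases have permanent price impact, and the smallest inventory that upholds the peg is given by the Skorokhod map. This map takes as its input the rate \emph{before} intervention, which nobody sees. By \cite[Theorem 2.3]{NS}, however, the inventory is also a multiple of the local time at the peg of the rate \emph{after} intervention. They compare this feedback formula with the Swiss data.

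Price impact is often modeled as transient, with a power-law decay $t^{-\alpha}$; see \cite{BGPW} for evidence from equity markets and \cite{Gatheral} for the model in continuous time. The value $\alpha=1/2$ is of particular interest, since it arises for small trading rates in the order book model of \cite{DBMB}. With transient impact, the bank has to offset both the market and the fading of its own earlier purchases. The question of this paper is whether its inventory can then still be read from the exchange rate.

We answer this for every $\alpha\in(0,1)$ in the Bachelier model with drift that is used in \cite{NS}, taking the impact parameters as known. Our first theorem covers $\alpha\le1/2$. Here the usual local time at the peg is infinite, but the minimal inventory is a differently normalized occupation time. The normalization is a power for $\alpha<1/2$. At $\alpha=1/2$ it is the square root of a logarithm, and the constant is explicit. Our second theorem shows that there is no feedback formula of any kind for $\alpha>1/2$. The rate then rests on the peg for whole intervals, during which the purchases cannot be seen.

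The theory of target zones goes back to Krugman \cite{Krugman}. For control problems of the central bank in which interventions shift the rate without a decay kernel, see \cite{FV,NS,NSWX}. A second line of work concerns deterministic reflection through a convolution kernel. Wang and Chakraborty \cite{WC} prove existence and uniqueness for kernels of bounded variation, and minimality of the regulator if the kernel is also nonincreasing. Their kernels are finite at zero. Singular kernels appear in the convolution complementarity problems of \cite{SW,Stewart}, where the unknown is a rate of pushing. Our Proposition \ref{prop-min} is a version of these results that fits our setting, and we regard it as preparation. To our knowledge, the recovery of the regulator from the reflected path alone has not been studied for singular kernels.

The closest analogue of our critical formula comes from another field. Aru, Lupu, and Sep\'ulveda \cite{ALS} identify the mass of the planar Gaussian free field on a first passage set with a Minkowski content whose gauge contains $|\log r|^{1/2}$. A similar factor occurs in the Seneta--Heyde norming of branching random walks \cite{AS}. From this literature we borrow the idea of following a Brownian motion in logarithmic scale around a fixed point. The proof in \cite{ALS} uses the spatial Markov property and multiplicative chaos. Ours uses stochastic calculus and has to control a drift that depends on the whole past.

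\section{Model setup and main results}

Let $c$ be the level of the peg, and let the continuous function $S$, with $S_0\ge c$, describe the exchange rate in the absence of the central bank. A \emph{strategy} is a continuous nondecreasing function $Y$ with $Y_0=0$, where $Y_t$ is the bank's inventory at time $t$. We fix $\gamma>0$ and $\alpha\in(0,1)$. The strategy $Y$ produces the exchange rate
\begin{equation}\label{model}
S^Y_t:=S_t+\gamma\int_0^tG(t-u)\,dY_u,\qquad\text{where}\quad G(t):=\frac{t^{-\alpha}}{\Gamma(1-\alpha)}.
\end{equation}
The model of \cite{NS} corresponds to $\alpha=0$.

\subsection{The minimal central bank strategy}

\begin{proposition}\label{prop-min}
There is exactly one strategy $Y^*$ such that $S^*:=S^{Y^*}$ satisfies $S^*\ge c$ everywhere and $S^*=c$ on the support of $dY^*$. Every strategy $Y$ with $S^Y\ge c$ satisfies $Y\ge Y^*$. The function $S^*$ is continuous, and $Y^*_t$ depends only on $(S_r)_{r\le t}$.
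\end{proposition}

In particular, $Y^*_t>0$ if and only if $S$ has fallen below $c$ by time $t$.

\subsection{Recovering the inventory from the observed rate}

From now on we work on a filtered probability space satisfying the usual conditions and assume that
\begin{equation}\label{bachelier}
S_t=S_0+\sigma W_t+\int_0^tv_r\,dr .
\end{equation}
Here $S_0\ge c$ and $\sigma>0$ are constants, $W$ is a standard Brownian motion, and $v$ is progressively measurable with $\int_0^tv_r^2\,dr<\infty$ a.s.\ for all $t$. The drift can be a macroeconomic trend or the permanent impact of the strategic investor in \cite{NS}. The observer need not know it.

\begin{theorem}\label{thm-main}
The following limits hold in probability, uniformly for $t$ in bounded intervals.
\begin{enumerate}
\item[\rm(a)] If $0<\alpha<1/2$, there is a constant $a_\alpha\in(0,\infty)$, depending only on $\alpha$, such that
\begin{equation}\label{sub-formula}
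Y^*_t=\frac{\sigma^{2-2\alpha}}{a_\alpha\gamma}\,\lim_{\eps\downarrow0}\frac1{\eps^{1-2\alpha}}\int_0^t\Ind{[c,c+\eps]}(S^*_r)\,dr .
\end{equation}
\item[\rm(b)] If $\alpha=1/2$, then
\begin{equation}\label{crit-formula}
Y^*_t=\frac\sigma\gamma\,\lim_{\eps\downarrow0}\sqrt{\log(1/\eps)}\int_0^t\Ind{[c,c+\eps]}(S^*_r)\,dr .
\end{equation}
\end{enumerate}
In both cases, $Y_t^*$ is therefore a.s.\ equal to a Borel functional of $(S^*_r)_{r\le t}$, and the set $\{r:S^*_r=c\}$ has a.s.\ Lebesgue measure zero.
\end{theorem}

\begin{remark}
For the model \eqref{bachelier}, the formula in \cite[Theorem 2.3]{NS} is \eqref{sub-formula} with $\alpha=0$ and $a_0=2$. For $0<\alpha<1/2$ we obtain $a_\alpha$ as a limit of expectations, and we do not have a closed form. For $0<\alpha\le1/2$, the classical normalization $1/\eps$ gives an infinite limit on $\{Y^*_t>0\}$. On the same event,
$$\frac1{\log\eps}\log\int_0^t\Ind{[c,c+\eps]}(S^*_r)\,dr\longrightarrow1-2\alpha\qquad\text{in probability.}$$
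In this range, the exchange rate thus also reveals the decay exponent, without any data on the bank's trades.
\end{remark}

If the impact decays faster, the inventory cannot be recovered, even with hindsight.

\begin{theorem}\label{thm-super}
Let $1/2<\alpha<1$ and $0<t\le T$. Almost surely, $Y^*$ is continuously differentiable, and on $\{Y^*_t>0\}$ the rate $S^*$ equals $c$ on some nondegenerate subinterval of $[0,t]$. For every Borel map $\Theta:C[0,T]\to\mathbb R$,
$$P\Big[\,Y^*_t>0\ \text{ and }\ Y^*_t=\Theta\big((S^*_r)_{r\le T}\big)\Big]=0 .$$
\end{theorem}

\begin{remark}
The threshold has a simple heuristic explanation. A Brownian move over a period of length $\delta$ has size $\delta^{1/2}$, and offsetting it takes purchases of order $\delta^{1/2+\alpha}$. For $\alpha>1/2$ this can be done at a finite trading rate, so that the bank absorbs all small fluctuations. For $\alpha<1/2$ the purchases come in bursts, which leave traces in the exchange rate. At $\alpha=1/2$, every time scale contributes equally to the trading rate that is needed at a given instant. This rate then behaves like a Brownian motion in the variable $\log(1/\delta)$, and the exchange rate is within $\eps$ of the peg roughly when that Brownian motion stays positive down to the scale $\delta=\eps^2$.
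\end{remark}

\section{Proofs}

We use the notation
$$K(t):=\frac{t^{\alpha-1}}{\Gamma(\alpha)},\qquad H:=\alpha+\frac12,\qquad \|f\|_t:=\max_{r\le t}|f(r)|,\qquad z_\pm:=\max\{\pm z,0\}.$$
Convolution on $[0,\infty)$ is denoted by $*$, so that $K*G=1$. For a nondecreasing function $A$ and a set $I$ we write $A(I):=\int_IdA$. The letter $C$ stands for positive finite constants that depend only on $\alpha$ and on a time horizon $T$.

\subsection{Proof of Proposition \ref{prop-min} and pathwise estimates}

Proposition \ref{prop-min} is the case $f=(c-S)/\gamma$ of the following lemma.

\begin{lemma}\label{lem-map}
Let $f$ be continuous with $f(0)\le0$. There is exactly one strategy $Y=\cY(f)$ such that $D=\cD(f):=G*dY$ satisfies $D\ge f$ everywhere and $D=f$ on the support of $dY$. Every strategy $\widetilde Y$ with $G*d\widetilde Y\ge f$ satisfies $\widetilde Y\ge Y$. On each interval $[0,t]$, the modulus of continuity of $D$ is bounded by that of $f$, and
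\begin{equation}\label{basic}
Y=K*D,\qquad 0\le D_t\le\|f_+\|_t,\qquad\|\cD(f)-\cD(g)\|_t\le\|f-g\|_t .
\end{equation}
\end{lemma}

\begin{proof}
We first show that any solution $Y$ is minimal, which also gives uniqueness. Suppose that $Y-\widetilde Y$ has a positive maximum on $[0,T]$, first attained at $t$. Then $t$ is in the support of $dY$, so $D_t=f(t)$. Also, $\widetilde Y_t<Y_t$ and $\widetilde Y_t-\widetilde Y_{t-r}\le Y_t-Y_{t-r}$ for $0\le r\le t$. By Tonelli's theorem,
$$(G*d\widetilde Y)(t)=G(t)\widetilde Y_t+\int_0^t|G'(r)|(\widetilde Y_t-\widetilde Y_{t-r})\,dr,$$
and likewise for $Y$. Hence $(G*d\widetilde Y)(t)<D_t=f(t)$, a contradiction.

For existence we penalize. Let $R_n$ be the density of a standard $(1-\alpha)$-stable subordinator at an independent exponential time of rate $n$. It is strictly positive on $(0,\infty)$ and has Laplace transform $n/(n+\lambda^{1-\alpha})$, so $R_n=nG-nG*R_n$. As $\int_0^TR_n<1$ for all $T$, the contraction principle yields a unique continuous solution $D^n\ge0$ of
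$$D^n=R_n*(f_+\vee D^n),$$
and the map $f_+\mapsto D^n$ is $1$-Lipschitz for each $\|\cdot\|_t$. It sends $0$ to $0$ and commutes with the delays $g\mapsto g((\cdot-h)_+)$. Thus $D^n$ satisfies the asserted bounds, including the one for the modulus of continuity. The equation for $R_n$ gives $D^n=G*(n(f-D^n)_+)$, and so
$$Y^n:=\int_0^\cdot n(f(r)-D^n_r)_+\,dr=K*D^n .$$
Along a subsequence, $D^n\to D$ and $Y^n\to Y:=K*D$ locally uniformly. The limit $Y$ is a strategy, and it is locally constant on $\{D>f\}$. Since $Y^n/n\to0$, we have $D\ge f$.

Finally, $G*Y=1*D$ shows that $G*dY=D$ a.e. With $G:=0$ on $(-\infty,0]$, it follows that for every $t>0$,
$$D_t=\lim_{h\downarrow0}\int_0^t\Big(\frac1h\int_{t-h}^tG(r-u)\,dr\Big)\,dY_u .$$
For $u<t$, the inner average tends to $G(t-u)$ and is at most $2G(t-u)/(1-\alpha)$. Fatou's lemma gives $(G*dY)(t)<\infty$, and then dominated convergence gives $(G*dY)(t)=D_t$.
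\end{proof}

Let $X=\cX(f):=\cD(f)-f\ge0$. By minimality, $\cY$ is monotone in $f$. By uniqueness, all three maps are positively homogeneous, and the input $\delta^{-1/2}f(\delta\,\cdot)$ has the outputs $\delta^{-H}Y_{\delta\,\cdot}$ and $\delta^{-1/2}X_{\delta\,\cdot}$. We call this property \emph{scaling}.

We will use the following theorem of Hardy and Littlewood \cite[Theorem 3.1]{SKM}. On a bounded interval, convolution with $K$ maps the $\lambda$-H\"older functions vanishing at zero boundedly into the $(\lambda+\alpha)$-H\"older functions if $\lambda+\alpha<1$, and into $C^1$ if $\lambda+\alpha>1$. By Lemma \ref{lem-map}, this applies to $Y=K*D$ whenever $f$ is $\lambda$-H\"older.

Next we restart the problem at a time $s$. The part of the earlier impact that fades between $s$ and $s+r$ is
$$d_s(r):=\int_0^s\big(G(s-u)-G(s+r-u)\big)\,dY_u .$$
This function of $r$ is continuous, nondecreasing, and concave. By uniqueness,
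\begin{equation}\label{restart}
Y_{s+\cdot}-Y_s=\cY(f^s),\qquad X_{s+\cdot}=\cX(f^s),\qquad\text{where}\quad f^s:=f(s+\cdot)-f(s)-X_s+d_s .
\end{equation}
For $r,b>0$ and $t>s$, define
$$k(r,b):=\frac{\sin\pi\alpha}\pi\,\frac{(r/b)^\alpha}{r+b},\qquad m_s(t):=\int_0^sk(t-s,s-u)\,dY_u,\qquad N_s(t):=m_s(t)-K(t-s)X_s .$$
The function $k(r,\cdot)$ is the classical overshoot density of an $\alpha$-stable subordinator. Euler's beta integral gives
\begin{equation}\label{mellin}
\int_0^\infty k(r,b)\,b^{\beta-1}\,db=\theta_\beta\, r^{\beta-1},\qquad\theta_\beta:=\frac{\sin\pi\alpha}{\sin\pi(\beta-\alpha)},\qquad\alpha<\beta\le1 .
\end{equation}

\begin{lemma}\label{lem-N}
For $0\le s<t$,
\begin{gather}
m_s(t)=K(t-s)D_s-\int_0^s|K'(t-u)|D_u\,du,\qquad N_s(t)_+\le m_s(t)\le K(t-s)D_s,\label{m-eq}\\
Y_t-Y_s\le\cY_{t-s}\big(f(s+\cdot)-f(s)\big)+\int_s^tN_s(r)_+\,dr .\label{Y-upper}
\end{gather}
\end{lemma}

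\begin{proof}
We have
$$k(r,b)=K(r)G(b)-\int_0^b|K'(r+b-z)|G(z)\,dz=\int_0^rK(r-z)|G'(b+z)|\,dz .$$
Indeed, the two integrands have primitives that are constant multiples of $(z/(r+b-z))^{1-\alpha}$ and $((r-z)/(b+z))^\alpha$, respectively. Integrating the first identity against $dY$ gives \eqref{m-eq}. The second gives $m_s(s+\cdot)=K*d_s'$, hence $G*m_s(s+\cdot)=d_s$ and
$$f^s=f(s+\cdot)-f(s)+G*N_s(s+\cdot).$$
As a function of $t-s$, the right-hand side of \eqref{Y-upper} is therefore a strategy whose impact dominates $f^s$. Now use \eqref{restart} and minimality.
\end{proof}

\subsection{Proof of Theorem \ref{thm-super}}

We begin with a reduction that serves for both theorems. Since $\int_0^Tv_r^2\,dr<\infty$ a.s., the law of $S$ on $C[0,T]$ is absolutely continuous with respect to that of $S_0+\sigma W$ \cite[Theorem 7.4]{LS}. Null sets and convergence in probability carry over, so we may assume $v=0$. For the rest of the paper, let
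$$B:=-W,\qquad x:=\frac{S_0-c}\sigma,\qquad(Y,D,X):=(\cY,\cD,\cX)(B-x).$$
Then $Y^*=\frac\sigma\gamma Y$ and $S^*=c+\sigma X$. Also, $D_s\le \overline B_s:=\max_{r\le s}B_r$.

\begin{proof}[Proof of Theorem \ref{thm-super}]
The path $B$ is locally $\lambda$-H\"older for some $\lambda>1-\alpha$, so $Y\in C^1$. If $Y_t>0$, then $Y'>0$, and hence $X=0$, on some open interval $J\subset(0,t)$ with rational endpoints.

Fix such an interval $J$ and a Borel map $\Theta$. It remains to show that $B-x$ belongs with probability zero to the Borel set
$$\mathcal E:=\big\{f\in C[0,T]\ :\ f(0)=-x,\ \ \cX(f)=0\text{ on }J,\ \ \cY_t(f)=\Theta(\cX(f))\big\}.$$
Take a smooth $g\ge0$ with compact support in $J$ and integral one, and let $\psi:=G*g$. If $f\in\mathcal E$ and $\lambda>0$, the uniqueness in Lemma \ref{lem-map} shows that
$$\cY(f+\lambda\psi)=\cY(f)+\lambda\int_0^\cdot g(r)\,dr,\qquad\cX(f+\lambda\psi)=\cX(f).$$
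Hence $f+\lambda\psi\notin\mathcal E$. So $\mathcal E$ meets each line parallel to $\psi$ at most once. Since $\psi$ is a nonzero element of the Cameron--Martin space, we can write $B=\zeta\psi+B'$, where $\zeta$ is a nondegenerate Gaussian variable independent of $B'$. Conditioning on $B'$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}\,(b)}

The first steps are common to both parts of the theorem. For $0<\eps<1/2$, let
$$O^\eps_t:=n_\eps\int_0^t\Ind{\{X_r\le\eps\}}\,dr,\qquad n_\eps:=\begin{cases}\eps^{2H-2}&\text{if }\alpha<1/2,\\ \sqrt{\log(1/\eps)}&\text{if }\alpha=1/2.\end{cases}$$
We have to show that $O^\eps\to aY$, with $a=a_\alpha$ in part (a) and $a=1$ in part (b). It suffices to prove convergence in $L^1$ for fixed $t$ and $x=0$. Uniformity in $t$ then follows because $O^\eps$ is monotone and $Y$ is continuous. If $x>0$, then $Y=0$ and $X=x-B$ up to the first zero of $X$. The expected time that $X$ spends in $[0,\eps]$ before that zero is at most $\eps^2$, and from then on \eqref{restart} gives a copy of the process with $x=0$.

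The next lemma is a version of a standard argument for additive functionals.

\begin{lemma}\label{lem-crit}
Let $x\ge0$, and suppose that for $0\le s<t\le T$ and $\eps<1/2$,
\begin{equation}\label{U}
E[\,O^\eps_t-O^\eps_s\,|\,\cF_s\,]\le C(t-s+\eps)^\alpha(1+\overline B_s).
\end{equation}
Then $E[(O^\eps_T)^2]\le C$. Suppose in addition that for some constant $a$ and all $0\le s<t\le T$,
\begin{equation}\label{cond}
E\big[\,(O^\eps_t-O^\eps_s)-a(Y_t-Y_s)\,\big|\,\cF_s\,\big]\longrightarrow0\qquad\text{in $L^1$ as $\eps\downarrow0$.}
\end{equation}
Then $O^\eps_T\to aY_T$ in $L^1$.
\end{lemma}

\begin{proof}
For $I=[s,t]$, conditioning on $\cF_r$ inside the integral gives
$$E[O^\eps(I)^2]=2E\Big[\int_I(O^\eps_t-O^\eps_r)\,dO^\eps_r\Big]\le C(t-s+\eps)^\alpha E\big[(1+\overline B_T)O^\eps(I)\big].$$
For $I=[0,T]$, the Cauchy--Schwarz inequality yields the first claim. Now split $[0,T]$ into intervals $I_i=[s_i,s_i+\delta]$ and put $\Delta_i:=O^\eps(I_i)-aY(I_i)$. By the orthogonality of martingale differences,
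$$E\Big[\Big(\sum_i\big(\Delta_i-E[\Delta_i|\cF_{s_i}]\big)\Big)^2\Big]\le\sum_iE[\Delta_i^2]\le C(\delta+\eps)^\alpha+2a^2E\big[Y_T\max_iY(I_i)\big].$$
Let $\eps\downarrow0$, use \eqref{cond}, and then let $\delta\downarrow0$.
\end{proof}

In the rest of this subsection, $\alpha=1/2$ and $x=0$, so that $G(t)=K(t)=(\pi t)^{-1/2}$. Fix $t>0$. For $\ell\ge\ell_0:=\log(1/t)$, let
$$s_\ell:=t-e^{-\ell},\qquad\cG_\ell:=\cF_{s_\ell},\qquad Z_\ell:=\sqrt\pi\,N_{s_\ell}(t),\qquad V_\ell:=e^{\ell/2}X_{s_\ell}.$$
Inserting $D=B+X$ into \eqref{m-eq} and integrating by parts, we get
$$N_s(t)=\int_0^sK(t-u)\,dB_u-\int_0^s|K'(t-u)|X_u\,du .$$
The process $\widetilde B_\ell:=\int_0^{s_\ell}(t-u)^{-1/2}\,dB_u$ is a $(\cG_\ell)$-Brownian motion, and
\begin{equation}\label{Z-eq}
dZ_\ell=d\widetilde B_\ell-\tfrac12V_\ell\,d\ell,\qquad Z_{\ell_0}=0,\qquad V_\ell\ge(Z_\ell)_- .
\end{equation}
The inequality holds because $V\ge0$ and $Z_\ell+V_\ell=\sqrt\pi\,m_{s_\ell}(t)\ge0$. It follows that $e^{-\ell/2}Z_\ell-B_{s_\ell}$ is nonincreasing and that $e^{-\ell/2}Z_\ell\ge-X_{s_\ell}$. Comparing with the limit $\ell\to\infty$, we obtain
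\begin{equation}\label{Z-lower}
e^{-\ell/2}Z_\ell\ge-X_t-(B_t-B_{s_\ell}).
\end{equation}
Next, let $h(z):=\int_{-\infty}^ze^{-(u_-)^2/2}\,du$. This is a positive $C^2$ function with $h''(z)=z_-h'(z)$ and $z_+\le h(z)\le z_++h(0)$. By It\^o's formula,
\begin{equation}\label{h-eq}
h(Z_\ell)=h(0)+\int_{\ell_0}^\ell h'(Z_r)\,d\widetilde B_r-A_\ell,\qquad A_\ell:=\frac12\int_{\ell_0}^\ell h'(Z_r)\big(V_r-(Z_r)_-\big)\,dr .
\end{equation}
By \eqref{Z-eq}, $A$ is nondecreasing. Hence $h(Z)$ is a positive supermartingale, and $E[A_\infty]\le h(0)$. While $Z>0$, we have $dA_\ell=\frac12V_\ell\,d\ell$ and so $dZ=d\widetilde B-dA$. We write $n:=2\log(1/\eps)$.

\begin{lemma}\label{lem-upper}
If $\ell\ge\ell_0$, $L:=n-\ell\ge1/2$, and $0<\eta<1$, then
$$P[\,X_t\le\eps\,|\,\cG_\ell\,]\le h(Z_\ell)\sqrt{\frac2{\pi(1-\eta)L}}+\frac C{\eta L^{3/4}},$$
where $C$ is a universal constant.
\end{lemma}

\begin{proof}
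All probabilities and expectations in this proof are conditional on $\cG_\ell$. Let $\Lambda:=\int_\ell^n\Ind{\{Z_r\le0\}}\,dr$. The martingale $h(Z_\ell)+\int_\ell^\cdot h'(Z_r)\,d\widetilde B_r$ is positive by \eqref{h-eq}, and its quadratic variation at time $n$ is at least $L-\Lambda$. A Brownian motion started at $z>0$ stays positive for a time $q$ with probability at most $z\sqrt{2/(\pi q)}$. By the Dambis--Dubins--Schwarz theorem, the probability of $\{\Lambda\le\eta L\}$ is therefore bounded by the first term in the assertion. By Markov's inequality, it remains to show that the expectation of $\Lambda\Ind{\{X_t\le\eps\}}$ is at most $CL^{1/4}$.

Let $R:=1+L^{1/4}$. If $X_t\le\eps$ and $Z_r<-R$ for some $r\in[\ell,n]$, then \eqref{Z-lower} shows that the standard normal variable $e^{r/2}(B_t-B_{s_r})$ exceeds $L^{1/4}$. So the times with $Z_r<-R$ contribute at most $Le^{-\sqrt L/2}\le C$.

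For $b>0$, Tanaka's formula for $(h(Z)-b)_-$ shows that the supermartingale $h(Z)$ accumulates an expected local time of at most $2b$ at the level $b$. By the occupation time formula, the expected time that $Z$ spends in $[-R,0]$ after $\ell$ is thus at most $2\int_{-R}^0h(z)/h'(z)\,dz$. This is at most $2h(0)R$, because $h(z)/h'(z)=\int_0^\infty e^{zu-u^2/2}\,du$ for $z\le0$.
\end{proof}

For $t>s+\eps$, we apply the lemma with $s_\ell=s$ and $\eta=1/2$. Then $L\ge\log(1/\eps)$, and \eqref{m-eq} gives
\begin{equation}\label{dom}
n_\eps P[\,X_t\le\eps\,|\,\cF_s\,]\le C\big(1+K(t-s)\overline B_s\big).
\end{equation}
Integrating over $t$ and using $\eps n_\eps\le\sqrt\eps$ proves \eqref{U}. We also see that $P[X_t=0]=0$ for all $t>0$.

\begin{lemma}\label{lem-onepoint}
For $0\le s<t$, the following two limits exist in $L^1$ and coincide:
$$\Psi_s(t):=\lim_{r\uparrow t}E[\,N_r(t)_+\,|\,\cF_s\,]=\lim_{\eps\downarrow0}n_\eps P[\,X_t\le\eps\,|\,\cF_s\,].$$
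\end{lemma}

\begin{proof}
By the supermartingale property, $E[h(Z_\ell)|\cF_s]$ eventually decreases to a limit $\Phi\ge0$. Since $X_t>0$ a.s., $V_\ell$ grows exponentially, and $Z_\ell\to-\infty$ by \eqref{Z-eq}. Hence $h(Z_\ell)-(Z_\ell)_+\to0$ boundedly. So the first limit exists and equals $\Phi/\sqrt\pi$.

Recall that $n_\eps=\sqrt{n/2}$. Condition the bound of Lemma \ref{lem-upper} on $\cF_s$, and let first $n\to\infty$, then $\ell\to\infty$, and then $\eta\downarrow0$. This shows that the positive part of $\sqrt n\,P[X_t\le\eps|\cF_s]-\sqrt{2/\pi}\,\Phi$ tends to zero in $L^1$. It is therefore enough to prove that
\begin{equation}\label{liminf}
\liminf_{n\to\infty}\sqrt n\,P[X_t\le\eps]\ge\sqrt{2/\pi}\,E[\Phi].
\end{equation}

Fix $\ell$ and $\eta$. Let $\rho:=\inf\{r\ge\ell:Z_r\le0\}$ and $r_j:=(1+j\eta)n$ for $j=1,2,3$, where $n>\ell$. The function $u(r,z):=\mathrm{erf}\big(z/\sqrt{2(r_3-r)}\,\big)$ solves $\partial_ru+\frac12\partial_{zz}u=0$. It satisfies $u(r,0)=0$, $u\le1$, and $0\le\partial_zu\le(\eta n)^{-1/2}$ for $r\le r_2$. It\^o's formula on $[\ell,\rho\wedge r_2]$ gives
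$$P[\rho>r_2]\ge E\big[u(\ell,(Z_\ell)_+)\big]-(\eta n)^{-1/2}E[A_\infty-A_\ell].$$

Suppose now that $\rho>r_2$ and $X_t>\eps$. Then either $X$ oscillates by more than $\eps/2$ on $[s_{r_1},t]$, or $V\ge\frac12e^{\eta n/2}$ on $[r_1,r_2]$. The oscillation is at most twice the modulus of continuity of $B$ on $[0,t]$ at $e^{-r_1}$, whose mean is $O(\sqrt n\,e^{-\eta n/2}\eps)$. In the second case, $A_\infty\ge\frac14\eta ne^{\eta n/2}$. By Markov's inequality, both cases have a probability that is exponentially small in $n$. Hence the left-hand side of \eqref{liminf} is at least
$$\sqrt{\frac2{\pi(1+3\eta)}}\,E[(Z_\ell)_+]-\eta^{-1/2}E[A_\infty-A_\ell].$$
Letting $\ell\to\infty$ and then $\eta\downarrow0$ proves \eqref{liminf}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}\,{\rm(b)}]
Let $0\le s<T$. By Lemma \ref{lem-onepoint}, \eqref{dom}, and dominated convergence, $E[O^\eps_T-O^\eps_s|\cF_s]$ tends to $\int_s^T\Psi_s(t)\,dt$ in $L^1$. In view of Lemma \ref{lem-crit}, it remains to show that
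\begin{equation}\label{identify}
\int_s^T\Psi_s(t)\,dt=E[\,Y_T-Y_s\,|\,\cF_s\,].
\end{equation}
We have $E[N_r(t)_+]\le h(0)/\sqrt\pi$ for all $r<t$. So the first limit in Lemma \ref{lem-onepoint} can also be interchanged with integration over $t$.

By \eqref{mellin}, $k(\delta,b)=\delta^{-1}k(1,b/\delta)$ is a probability density in $b$. Therefore
$$\int_{s+\delta}^TN_{t-\delta}(t)_+\,dt\le\int_{s+\delta}^Tm_{t-\delta}(t)\,dt\le\int_0^T\int_{(s-u)_+}^\infty k(\delta,b)\,db\,dY_u\longrightarrow Y_T-Y_s$$
in $L^1$ as $\delta\downarrow0$. This gives ``$\le$'' in \eqref{identify}.

For the converse, split $[s,T]$ into intervals $I_i=[s_i,s_i+\delta]$, and let $\chi_i$ be the indicator of the event that $X$ has a zero in $I_i$. Since $Y(I_i)=0$ if $\chi_i=0$, \eqref{Y-upper} yields
$$Y_T-Y_s\le\sum_i\chi_i\,\cY_\delta(B_{s_i+\cdot}-B_{s_i})+\sum_i\int_{I_i}N_{s_i}(t)_+\,dt .$$
As $\delta\downarrow0$, the conditional expectation of the second sum tends to $\int_s^T\Psi_s(t)\,dt$. By scaling, $E[\cY_\delta(B)^2]=C\delta^2$. By the Cauchy--Schwarz inequality, the mean of the first sum is thus at most $C\big(E[\delta\sum_i\chi_i]\big)^{1/2}$. This tends to zero, because the zero set of $X$ is closed and a.s.\ has Lebesgue measure zero.
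\end{proof}

\subsection{Proof of Theorem \ref{thm-main}\,(a)}

Now $0<\alpha<1/2$, so $1/2<H<1$. We will cover most of the mass of $dY$ by intervals on which the earlier purchases are almost forgotten. On each of them, the process is close to a rescaled copy of itself.

By \eqref{restart}, monotonicity, and scaling, we have for all $x\ge0$ and $\delta>0$,
\begin{equation}\label{nondeg}
E[\,Y_{s+\delta}-Y_s\,|\,\cF_s\,]\ge\delta^HE[\cY_1(B-1)]=\delta^H/C\qquad\text{on }\{X_s\le\sqrt\delta\}.
\end{equation}
Taking $\delta=\eps^2$ and integrating over time gives
\begin{equation}\label{O-by-Y}
E[\,O^\eps_t-O^\eps_s\,|\,\cF_s\,]\le\frac C{\eps^2}\int_s^tE[\,Y_{r+\eps^2}-Y_r\,|\,\cF_s\,]\,dr\le C\,E[\,Y_{t+\eps^2}-Y_s\,|\,\cF_s\,].
\end{equation}
Together with Lemma \ref{lem-N}, this proves \eqref{U} with a constant that does not depend on $x$. So the $L^2$ bound in Lemma \ref{lem-crit} is uniform in $x$.

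From now on $x=0$. Put $y:=E[Y_1]\in(0,\infty)$ and $\varphi(\eps):=E[O^\eps_1]$. By scaling,
\begin{equation}\label{scaling}
E[Y_t]=y\,t^H,\qquad E[O^\eps_t]=t^H\varphi(\eps/\sqrt t).
\end{equation}
The function $\varphi$ is bounded, and we define
$$a=a_\alpha:=\frac1y\liminf_{\eps\downarrow0}\varphi(\eps).$$
We will use twice the following consequence of the strong Markov property at the times $\inf\{s:Y_s>z\}$, $z\ge0$. Inside an expression $E[\int\cdots\,dY_s]$, the path $B_{s+\cdot}-B_s$ may be treated as a Brownian motion that is independent of the past at time $s$.

\begin{lemma}\label{lem-two}
Let $F(r):=E\big[\iint\Ind{\{0\le u<s\le T,\ s-u\le r\}}\,dY_u\,dY_s\big]$. Then $F(r)\le Cr^H$ for all $r>0$. Moreover, $a>0$.
\end{lemma}

\begin{proof}
For $\alpha<\beta<H$, let $Q_\beta:=\sup_{r>0}r^{-\beta}F(r)$. By the Hardy--Littlewood theorem, the $\beta$-H\"older norm of $Y$ on $[0,T]$ is square-integrable, and so $Q_\beta<\infty$. The function $\kappa_r(b):=\int_0^rk(z,b)\,dz$ decreases to zero as $b\uparrow\infty$. Integrate \eqref{Y-upper}, with $t=s+r$ and $N_+\le m$, against $dY_s$. An integration by parts and \eqref{mellin} then give
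$$F(r)\le y\,r^HE[Y_T]+\int_0^\infty\kappa_r\,dF\le Cr^H+Q_\beta\int_0^\infty\kappa_r(b)\,\beta b^{\beta-1}\,db=Cr^H+\theta_\beta Q_\beta r^\beta .$$
Since $F$ is constant on $[T,\infty)$, it follows that $Q_\beta\le C+\theta_\beta Q_\beta$, with $C$ independent of $\beta$. As $\beta\uparrow H$, we have $\theta_\beta\to\sin\pi\alpha<1$. Hence $Q_\beta$ stays bounded, which proves the first claim.

Now take $T=1$ and $\delta=\eps^2$. Let $\nu$ be the number of intervals $I=[i\delta,(i+1)\delta]\cap[0,1]$ that contain a zero of $X$. By the Cauchy--Schwarz inequality,
$$y^2\le E[\nu]\sum_IE[Y(I)^2]\le2E[\nu]F(\delta),$$
so $E[\nu]\ge\delta^{-H}/C$. Let $\tau$ be the first zero in such an interval. Since $D$ is nonincreasing while $X>0$, we have $X_r\le\max_{\tau\le u\le r}B_u-B_r$ for $r\ge\tau$. Given $\cF_\tau$, we thus have $X\le\eps$ on $[\tau,\tau+\delta]$ with probability at least $1/C$. The intervals $[\tau,\tau+\delta]$ lie in $[0,2]$ and cover almost every point at most twice. Hence $E[O^\eps_2]\ge\eps^{2H-2}\delta E[\nu]/C\ge1/C$, and \eqref{scaling} gives $a>0$.
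\end{proof}

A \emph{$\delta$-interval} is an interval $I=[s,s+\delta)$ with $s\in\{0,\delta,2\delta,\dots\}$. A \emph{$\delta$-set} is a random union $U$ of $\delta$-intervals contained in $[0,T]$, such that $\{I\subset U\}\in\cF_s$ for each $I=[s,s+\delta)$. If $\eps^2\le\delta$, every $\delta$-set satisfies
\begin{equation}\label{leftover}
E[O^\eps(U)]\le C\,E[Y(U)]+C\eps^2/\delta .
\end{equation}
To see this, apply the last bound in \eqref{O-by-Y} to the part $[s,s+\delta-\eps^2]$ of each interval $I$. By the middle bound in \eqref{O-by-Y} and by \eqref{scaling}, the remaining part contributes at most the integral of $Cr^{H-1}$ over it. This is at most $C\eps^2\delta^{-1}\int_Ir^{H-1}\,dr$, because $r^{H-1}$ is decreasing.

Fix $\eta\in(0,1/2)$. The constants $C$ will not depend on $\eta$. We call a $\delta$-interval $[s,s+\delta)$ \emph{quiet} if
$$X_s\le\eta\sqrt\delta\qquad\text{and}\qquad d_s'(0+)=\int_0^s|G'(s-u)|\,dY_u\le\frac\eta{\sqrt\delta}.$$
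This event belongs to $\cF_s$. For any $s$, the rescaled input after time $s$ is
\begin{equation}\label{rescaled}
\hat f:=\delta^{-1/2}f^s(\delta\,\cdot)=\widehat B-\delta^{-1/2}X_s+g_s,\qquad g_s:=\delta^{-1/2}d_s(\delta\,\cdot),
\end{equation}
where $\widehat B$ is a Brownian motion independent of $\cF_s$.

\begin{lemma}\label{lem-quiet}
Suppose that $\eps':=\eps/\sqrt\delta$ satisfies $\eps'\le\eta$ and $\varphi(\eps')\le ay+\eta$. On the event that $I=[s,s+\delta)$ is quiet,
$$E[\,O^\eps(I)-aY(I)\,|\,\cF_s\,]\le C\eta\,E[\,Y(I)\,|\,\cF_s\,].$$
\end{lemma}

\begin{proof}
Condition on $\cF_s$. In \eqref{rescaled} we have $x':=\delta^{-1/2}X_s\le\eta$ and $0\le g_s'\le\eta$. By monotonicity and \eqref{basic},
$$E[\,Y(I)\,|\,\cF_s\,]\ge\delta^HE[\cY_1(B-\eta)]\ge\delta^H(y-C\eta).$$
Next, $\delta^{-H}O^\eps(I)$ is the functional $O^{\eps'}_1$ computed for the input $\hat f$. For the input $\widehat B-x'$, this functional has $L^2$ norm at most $C$. Its mean is then at most $(\eps')^{2H}+\varphi(\eps')$, as one sees by restarting at the first zero. By the Cameron--Martin theorem, the law of $\hat f$ on $[0,1]$ has a density with respect to that of $\widehat B-x'$, and the $L^2$ distance of this density from $1$ is at most $(e^{\eta^2}-1)^{1/2}\le2\eta$. Thus $E[O^\eps(I)|\cF_s]\le\delta^H(ay+C\eta)$. The left-hand side in the assertion is therefore at most $C\eta\delta^H$, and \eqref{nondeg} completes the proof.
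\end{proof}

\begin{lemma}\label{lem-cover}
There are $p\in(0,1)$ and $L\in\mathbb N$, depending only on $\alpha$, $T$, and $\eta$, with the following property. If $\delta'/\delta$ is an integer not less than $L$ and $U$ is a $\delta'$-set, then the union $Q$ of the quiet $\delta$-intervals in $U$ satisfies
$$E[Y(Q)]\ge p\big(E[Y(U)]-\eta\big).$$
\end{lemma}

\begin{proof}
\emph{Step 1: tame times.} Let $w(b):=\min\{b^{-1/2},b^{-1}\}$ and
$$\Lambda_s:=\delta^{-H}\int_0^sw\Big(\frac{s-u}\delta\Big)\,dY_u .$$
By Lemma \ref{lem-two}, $E[\int_0^T\Lambda_s\,dY_s]\le C\int_0^\infty w(b)b^{H-1}\,db$, which is finite because $1/2<H<1$. Call $s$ \emph{tame} if $X_s=0$ and $\Lambda_s\le R$. We choose $R$, independently of $\delta$, so large that the times in $[0,T]$ that are not tame have expected $dY$-mass at most $\eta/2$. Since $w\ge1$ on $(0,1]$, the tame times in any one $\delta$-interval have $dY$-mass at most $R\delta^H$.

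\emph{Step 2: from a tame time to a quiet interval.} We have $(r+b)^{-1-\alpha}\le w(b)(r^{-H}+r^{-\alpha})$ for $r,b>0$. For tame $s$, it follows that
\begin{equation}\label{g-bound}
0\le g_s'(r)\le CR\,(r^{-H}+r^{-\alpha}),\qquad r>0 .
\end{equation}
Let $M\ge2$ be an integer and $\lambda>0$. Let $I(s)=[s',s'+\delta)$ be the $\delta$-interval that contains $s+(M+1)\delta$, so that $r':=(s'-s)/\delta\in(M,M+1]$. For $\hat f=\widehat B+g_s$, consider the event
\begin{equation}\label{tube}
\big|\hat f(r)+\lambda\min\{r,1\}\big|<\lambda\qquad\text{for all }r\in[0,M+1].
\end{equation}
By \eqref{g-bound}, the functions $g_s$ lie in a fixed compact set of continuous functions on $[0,M+1]$ that vanish at zero. Since Wiener measure has full support, the probability of \eqref{tube}, given the past, is at least some $p_1=p_1(\alpha,R,M,\lambda)>0$.

On the event \eqref{tube}, we have $\hat f<\lambda$ on $[0,1]$ and $-2\lambda<\hat f<0$ on $[1,M+1]$. So on $[1,M+1]$ we have $\cD(\hat f)\le\lambda$, and $\cY(\hat f)$ is constant and at most $C\lambda$. Consequently,
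$$\delta^{-1/2}X_{s'}\le3\lambda,\qquad\sqrt\delta\,d'_{s'}(0+)=g_s'(r')+\int_0^1|G'(r'-u)|\,d\cY_u(\hat f)\le CRM^{-\alpha}+C\lambda .$$
We fix $M$ large and $\lambda$ small, so that both bounds are at most $\eta$. Then \eqref{tube} implies that $I(s)$ is quiet.

\emph{Step 3: counting.} Let $U'$ be the set of tame $s\in U$ for which $I(s)$ lies in the same $\delta'$-interval as $s$. The last condition removes a final piece of length $(M+1)\delta$ from each $\delta'$-interval. Since $t\mapsto E[Y_t]$ is concave, these pieces have expected mass at most $(M+1)E[Y_T]/L$. We choose $L>M+1$ so that this is at most $\eta/2$. Then $E[Y(U')]\ge E[Y(U)]-\eta$.

Whether $s\in U'$ is known at time $s$. Moreover, the times $s$ with a given $I(s)$ form a single $\delta$-interval. If $\nu$ denotes the number of quiet $\delta$-intervals in $U$, then Steps 1 and 2 and \eqref{nondeg} give
$$p_1E[Y(U')]\le E\Big[\int_{U'}\Ind{\{I(s)\text{ is quiet}\}}\,dY_s\Big]\le R\delta^HE[\nu]\le CR\,E[Y(Q)].$$
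The assertion follows with $p:=\min\{1/2,\,p_1/(CR)\}$.
\end{proof}

Lemma \ref{lem-cover} applies to any well-separated nested scales. We can therefore use only those scales at which $\varphi$ is close to its lower limit.

\begin{proof}[Proof of Theorem \ref{thm-main}\,{\rm(a)}]
Choose $J\in\mathbb N$ with $(1-p)^JE[Y_T]\le\eta$. There are arbitrarily small $\eps'$ with $\varphi(\eps')\le ay+\eta/2$. Since $\eps^{2-2H}\varphi(\eps)$ is nondecreasing, there is $\lambda_0<1$ such that $\varphi\le ay+\eta$ on $[\lambda_0\eps',\eps']$ for each of them. Hence we can successively choose
$$\eta\ge\eps_J>\eps_{J-1}>\dots>\eps_0>0$$
such that $\varphi(\eps_j)\le ay+\eta$ and each $\eps_j^2/\eps_{j-1}^2$ is an integer not less than $L$. These numbers do not depend on $\eps$. Put $\delta_j:=\eps^2/\eps_j^2$.

Fix $0\le s<t\le T$ and an event $\Gamma\in\cF_s$. On $\Gamma$, let $U_0$ be the union of the $\delta_0$-intervals contained in $[s,t]$. Off $\Gamma$, let $U_0$ be empty. For $j=1,\dots,J$, let $Q_j$ be the union of the quiet $\delta_j$-intervals in $U_{j-1}$, and let $U_j:=U_{j-1}\setminus Q_j$. Then $U_j$ and $Q_j$ are $\delta_j$-sets. Lemma \ref{lem-cover} gives
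$$E[Y(U_j)]-\eta\le(1-p)\big(E[Y(U_{j-1})]-\eta\big),$$
and so $E[Y(U_J)]\le2\eta$. By Lemma \ref{lem-quiet} and \eqref{leftover},
$$E\big[O^\eps(U_0)-aY(U_0)\big]\le C\eta\sum_{j=1}^JE[Y(Q_j)]+E[O^\eps(U_J)]\le C\eta E[Y_T]+C\eta+C\eps_J^2\le C\eta .$$
On $\Gamma$, the set $[s,t]\setminus U_0$ is covered by two intervals of length at most $\delta_0$. Thus \eqref{U} yields
$$E\Big[\Ind{\Gamma}\big((O^\eps_t-O^\eps_s)-a(Y_t-Y_s)\big)\Big]\le C\eta+C(\delta_0+\eps)^\alpha,$$
uniformly in $\Gamma\in\cF_s$. Now let $\eps\downarrow0$, so that $\delta_0\downarrow0$, and then let $\eta\downarrow0$. We conclude that the positive part of the conditional expectation in \eqref{cond} tends to zero in $L^1$.

For $s=0$ and $t=1$, this gives $\limsup_{\eps\downarrow0}\varphi(\eps)\le ay$. By the definition of $a$, it follows that $\varphi(\eps)\to ay$. By \eqref{scaling}, the mean of the conditional expectation in \eqref{cond} then tends to zero for all $s<t$. Hence its negative part also tends to zero in $L^1$. This proves \eqref{cond}, and Lemma \ref{lem-crit} gives the theorem.
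\end{proof}

\end{document}
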